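# Noninteger Polyhedra with 0–1 Constraints: A Short Proof by Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sebő characterized when the intersection of a set-packing and a set-covering polyhedron, or of two corresponding minors, has a fractional vertex. His theorem contains those of Lovász and Padberg on imperfect matrices and of Lehman on nonideal matrices. We give a short, self-contained proof of it and of its sharper form for minimal noninteger systems. Each projection of the fractional vertex yields a partition of the remaining elements, and the rest of the structure is read from these partitions. Equality constraints need no separate reduction. Two clauses of the original statements must be understood as describing the constraints tight at the fractional vertex; examples show that they are false otherwise.

## 1 Introduction

Let $A^{\le}$ and $A^{\ge}$ be clutters on $V=\{1,\dots,n\}$, that is, families in which no set contains another. We identify sets with their incidence vectors and write $x(A)=\sum_{v\in A}x_v$. The *system* $(A^{\le},A^{\ge})$ defines

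$$P^{\le}=\{x\ge 0: x(A)\le 1\ \ (A\in A^{\le})\},\qquad P^{\ge}=\{x\ge 0: x(A)\ge 1\ \ (A\in A^{\ge})\},$$

and $P=P^{\le}\cap P^{\ge}$. The members of $A^{\le}$ are *packing rows* and those of $A^{\ge}$ are *covering rows*. A set in both clutters counts as one row and is called an *equality*. A system without equalities is *simple*.

A row $A$ is *tight* at $x$ if $x(A)=1$. A vertex of $P$ is of *packing type* if all its tight rows are packing rows, of *covering type* if all are covering rows, and *mixed* otherwise. A vertex of a full dimensional $P$ is *simplicial* if it lies on exactly $n$ facets.

A rational polyhedron is *integer* if every nonempty face contains an integer point. Equivalently, it is the convex hull of its integer points [12, Section 16.3]. The clutter $A^{\le}$ is *perfect* if $P^{\le}$ is integer, and $A^{\ge}$ is *ideal* if $P^{\ge}$ is integer.

For disjoint $X,Y\subseteq V$, *deleting* $X$ and *contracting* $Y$ gives a *minor* of the system, on $V\setminus(X\cup Y)$. Its packing rows are the maximal sets $A\setminus(X\cup Y)$ with $A\in A^{\le}$. Its covering rows are the minimal sets $A\setminus X$ with $A\in A^{\ge}$ and $A\cap Y=\emptyset$. Let a superscript $v$ denote the projection that forgets coordinate $v$. Deleting $v$ then gives the polyhedron $P\cap\{x_v=0\}$, and contracting $v$ gives $(P^{\le})^v\cap(P^{\ge})^v$. A system is *fully integer* if all its minors, itself included, define integer polyhedra.

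The *antiblocker* of a clutter consists of the maximal integer points of its packing polyhedron, and the *blocker* of the minimal integer points of its covering polyhedron. A clutter is *partitionable*, with parameters $r,s,\mu$, if

$$n=rs-\mu+1,\qquad 0\le\mu\le\min\{r,s\},\qquad \mu\ne1,$$

and for every $v\in V$ there are

- $s$ members of the clutter, and
- $r$ members of its antiblocker (if $\mu=0$) or blocker (if $\mu\ge2$),

such that each of these two families covers $v$ exactly $\mu$ times and every other element once. Its *regular vertex* is $\frac1r\mathbf 1$. A graph $G$ on $rs+1$ vertices is *partitionable* if every $G-v$ has a partition into $s$ cliques and a partition into $r$ stable sets.

For $n\ge3$, the *minimal nongraph* clutter $\mathcal H_n^{n-1}$ consists of all $(n-1)$-subsets of $V$. The *degenerate projective plane* $\mathcal F_n$ consists, for some $u$, of $V\setminus\{u\}$ and all pairs containing $u$. The regular vertex of either is the point at which all its members are tight.

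Finally, a system has a *mixed odd circuit core* if $\frac12\mathbf 1\in P$ and the rows of size two are the edges of an odd circuit through all of $V$, with at least one packing row and one covering row among them. These are exactly the rows tight at $\frac12\mathbf 1$. The definition of a mixed odd circuit in [13] allows no other rows, which is too restrictive.

*Example 1.* Take the packing rows $12,23,34,45$ and the covering rows $15,234$. Then $\frac12\mathbf 1$ is a vertex of $P$, and the row $234$ is not redundant.

Removing column $1$, $2$, $4$ or $5$ from the constraint matrix leaves an interval matrix, for a suitable order of the columns. Removing column $3$ leaves the edges of a 4-circuit and two unit rows. These matrices are totally unimodular, so every proper minor is integer. The two clutters taken separately are also totally unimodular. Thus a perfect and an ideal clutter form a noninteger system in which no minor consists solely of the edges of an odd circuit.

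The pure packing case of our subject is due to Lovász [9] and Padberg [10], with a short proof by Gasparyan [4]. The pure covering case is due to Lehman [7]; see also Seymour [14] and Padberg [11]. Sebő [13] found the common generalization, and Gasparyan [5] studied the associated matrix equations. Gasparyan, Preissmann and Sebő [6] later gave a joint treatment of the two classical theorems and a common generalization. We have seen only the abstract of [6]. Our step-by-step comparison is therefore with [13], and we claim no priority for the two corrections.

We keep several ingredients of these works:

- the rank inequality of Lehman and Seymour, and the de Bruijn–Erdős count [2, 8] that makes it an equality;
- the passage to neighbouring vertices;
- the commutation argument of Bridges and Ryser [1], also used in [4];
- Sebő's divisibility argument for mixed vertices.

The simplification comes from extracting more from the equality case of the count. It gives a partition of $V\setminus\{v\}$ for every $v$, before we know whether the tight rows have equal size. For minimal imperfect graphs this is the familiar unique colouring of $G-v$; compare [3, 10]. Having the partitions at the outset removes three parts of the proof in [13]: the analysis of the components of the complementary clutter, the optimization arguments that exclude degenerate configurations, and the reduction to simple systems. It also replaces the second rank argument, used there for mixed vertices, by a one-line observation.

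Section 2 states the results, and Sections 3 and 4 prove them using only basic linear algebra and polyhedral theory. Section 5 discusses the second correction.

## 2 Results

**Theorem 1** (Sebő). *A system is not fully integer if and only if it has a minor $(A'^{\le},A'^{\ge})$, with polyhedron $P'$, satisfying at least one of the following.*

- *$A'^{\le}$ is a minimal nongraph clutter or is partitionable with $\mu=0$. Its regular vertex lies in $P'$ and is the only fractional vertex of $P'$ of packing type.*
- *$A'^{\ge}$ is a degenerate projective plane or is partitionable with $\mu\ge2$. Its regular vertex lies in $P'$ and is the only fractional vertex of $P'$ of covering type.*
- *The minor has a mixed odd circuit core.*

This is Theorem 1 of [13], with the third alternative corrected as Example 1 requires. Taking $A^{\ge}$ or $A^{\le}$ empty gives the two classical theorems. Since perfection and idealness pass to minors, we also obtain the following.

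**Corollary 1.** *If $A^{\le}$ is perfect and $A^{\ge}$ is ideal, then the system is fully integer if and only if no minor has a mixed odd circuit core.*

Following [13], call a system *minimal noninteger* if $P$ is not integer and, for every $v\in V$,

- $P\cap\{x_v=0\}$ is integer, and
- some integer polyhedron $Q_v$ satisfies $P^v\subseteq Q_v\subseteq (P^{\le})^v\cap(P^{\ge})^v$ (the *sandwich property*).

Let $G(A^{\le})$ be the graph on $V$ in which two elements are adjacent if some packing row contains both.

**Theorem 2.** *Let $w$ be a fractional vertex of a minimal noninteger system. Exactly $n$ rows are tight at $w$, they are linearly independent, and at least one of the following holds.*

*(a) $w$ is of packing type, $A^{\le}$ is partitionable with $\mu=0$, and $w$ is its regular vertex. Either $A^{\le}=\mathcal H_n^{n-1}$, or $G(A^{\le})$ is partitionable and its maximum cliques are exactly the tight rows.*

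*(b) $w$ is of covering type, $A^{\ge}$ is a degenerate projective plane or is partitionable with $\mu\ge2$, and $w$ is its regular vertex.*

*(c) The system has a mixed odd circuit core, and $w=\frac12\mathbf 1$.*

*There is at most one fractional vertex of packing type and at most one of covering type. If there is a mixed fractional vertex, there is no other fractional vertex.*

*If the system is simple, then $P$ is full dimensional, $w$ is simplicial, and (a), (b), (c) hold precisely when $w$ is of packing type, of covering type, or mixed, respectively.*

Theorem 2 of [13] assumes simplicity. Its wording also differs in (c), as explained above, and in (a), where it calls $A^{\le}$ the clique matrix of a partitionable graph. Section 5 shows that this last assertion holds when all proper minors are integer, but can fail under the sandwich property alone.

*Proof of Theorem 1 from Theorem 2.* Each alternative of Theorem 1 exhibits a fractional vertex of a minor. In the third it is $\frac12\mathbf 1$, since the edges of an odd circuit are linearly independent.

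Conversely, choose a noninteger minor with as few elements as possible. It is minimal noninteger: take for $Q_v$ the polyhedron obtained by contracting $v$. Apply Theorem 2 to one of its fractional vertices. □

## 3 From Projections to Partitions

In this section and the next, the system is minimal noninteger. Every fractional vertex $w$ satisfies $w>0$, because the faces $P\cap\{x_v=0\}$ are integer. Hence $w$ has a *basis*: a set $\mathcal A$ of $n$ linearly independent tight rows. Write $d(v)$ for the number of rows of $\mathcal A$ containing $v$.

No row of $\mathcal A$ equals $V$. Otherwise $w>0$ would make it the only tight row, giving $n=1$ and $w=1$. Also $d(v)<n$ for every $v$, since otherwise $w$ would be the unit vector $e_v$.

**Lemma 1.** *Let $\mathcal A$ be a basis of a fractional vertex $w$, and let $v\in V$. Then $d(v)\ge2$, and $V\setminus\{v\}$ has a partition $\Pi_v$ into $d(v)$ nonempty classes with the following properties.*

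*(i) Every row of $\mathcal A$ missing $v$ meets each class exactly once, and so has size $d(v)$. These rows cover $V\setminus\{v\}$.*

*(ii) Every packing row meets each class at most once.*

*(iii) If $x\in\mathbb R^V$ satisfies $x(A)=1$ for all $A\in\mathcal A$ missing $v$, then $x$ is constant on each class, and these $d(v)$ values sum to $1$.*

*Proof.* Write $w^v$ as a convex combination, with positive coefficients, of a set $\Pi_v$ of integer points of $Q_v$. These points are nonnegative, satisfy every packing inequality with $v$ removed, and satisfy every covering inequality missing $v$. So they lie, with $w^v$, in the affine space

$$S_v=\{x\in\mathbb R^{V\setminus\{v\}}: x(A)=1\text{ for all }A\in\mathcal A\text{ missing }v\}.$$

Its dimension is $(n-1)-(n-d(v))=d(v)-1$.

Let $A\in\mathcal A$ miss $v$. Restriction to $A$ sends every point of $\Pi_v$ to a unit vector of $\mathbb R^A$, and every unit vector occurs because $w>0$. Thus restriction maps $S_v$ onto the hyperplane $\{y\in\mathbb R^A:y(A)=1\}$, and $|A|\le d(v)$. Summing over all pairs $(v,A)$ with $v\notin A\in\mathcal A$ gives

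$$n=\sum_{v\notin A}\frac1{n-|A|}\ \le\ \sum_{v\notin A}\frac1{n-d(v)}=n .$$

So $|A|=d(v)$ for every such pair, and each of the restriction maps is a bijection.

Fix $v$ again. The bijection matches $\Pi_v$ with the unit vectors of $\mathbb R^A$. Hence $\Pi_v$ is an affine basis of $S_v$, and each coordinate $u\in A$ is $1$ in one of its $d(v)$ points and $0$ in the others.

Every $u\ne v$ lies in some such $A$. Otherwise we could change $x_u$ without leaving $S_v$ or changing the restriction. So the points of $\Pi_v$ are the incidence vectors of a partition of $V\setminus\{v\}$, and (i)–(iii) follow.

If $d(v)=1$, then $w^v$ is integer, and the row containing $v$ shows that $w_v$ is integer too. Hence $d(v)\ge2$. □

Every row of a basis misses some element, so by (i) it has size at least two.

**Lemma 2.** *Two bases, of the same or of different fractional vertices, cannot differ in exactly one row. Consequently the rows tight at a fractional vertex form a basis.*

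*Proof.* Let $\mathcal A$ and $\mathcal A'=(\mathcal A\setminus\{A\})\cup\{A'\}$ be distinct bases, with degree functions $d$ and $d'$. By symmetry we may take $v\in A\setminus A'$. Some $C\in\mathcal A$ misses $v$, and $C$ belongs to both bases. Lemma 1(i) gives $d(v)=|C|=d'(v)=d(v)-1$, a contradiction.

A tight row outside a basis could be exchanged for one of its rows, so there is none. □

## 4 Associates and the Proof of Theorem 2

Fix a fractional vertex $w$, and let $\mathcal A$ be the set of its tight rows. For $A\in\mathcal A$, the equations $x(C)=1$, $C\in\mathcal A\setminus\{A\}$, define a line $L_A$ through $w$, parametrized by $x(A)$. Adapting a term of [13], we call a 0–1 point of $L_A$ an *associate* of $A$. It is a set meeting every other tight row exactly once.

We find associates in two ways. The first uses the integer faces of $P$. The second uses only the partitions, and so applies to equalities as well.

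**Lemma 3.** *If $A\in\mathcal A$ is not an equality, then it has an associate $B\in P$. Here $|A\cap B|=0$ if $A$ is a packing row, and $|A\cap B|\ge2$ if $A$ is a covering row.*

*Proof.* Move from $w$ along $L_A$ in the direction $y$ that makes $A$ slack. At first we stay in $P$, since $w>0$ and no row outside $\mathcal A$ is tight.

The rows of $\mathcal A\setminus\{A\}$ cover $V$, because all degrees are at least two, and $y$ sums to zero on each of them. So $y$ has a negative entry, and the ray has a last point $B\ne w$ in $P$. Some constraint that is not constant on $L_A$ is tight at $B$, so $B$ is a vertex.

If $B$ were fractional, it would be positive, and this constraint would be a row $A'\neq A$. Then $(\mathcal A\setminus\{A\})\cup\{A'\}$ would be a basis of $B$, contrary to Lemma 2. So $B$ is integer. It is a 0–1 vector because the rows of $\mathcal A\setminus\{A\}$ cover $V$ and are tight at $B$. The last assertion holds because $A$ is slack at $B$. □

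**Lemma 4.** *Let $A\in\mathcal A$ be a packing row, possibly an equality. Then no tight row is smaller than $A$. If all tight rows have the same size, then $A$ has an associate $B\in P^{\le}$ disjoint from $A$, and for every $v\in A$ this $B$ is the only class of $\Pi_v$ disjoint from $A$.*

*Proof.* Let $v\in A$. The elements of $A\setminus\{v\}$ lie in distinct classes of $\Pi_v$. They miss some class, by Lemma 1(iii) and $w(A\setminus\{v\})<1$. So $|A|\le d(v)$. This inequality also holds for $v\notin A$, and every tight row has size $d(v)$ for some $v$. The first assertion follows.

Suppose all tight rows have the same size. Then $d(v)=|A|$, so for $v\in A$ exactly one class $B_v$ of $\Pi_v$ misses $A$. Let $z$ be the point of $L_A$ with $z(A)=0$. By Lemma 1(iii), $z$ is constant on the classes of $\Pi_v$, and its value on $B_v$ is

$$1-z(A\setminus\{v\})=1+z_v .$$

In particular, no $v\in A$ maximizes $z$ over $V$. An element $p$ that does maximize $z$ must therefore lie in $B_v$, for every $v\in A$.

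Thus $z_v=z_p-1$ for all $v\in A$, and $z(A)=0$ forces $z$ to vanish on $A$. It follows that $z$ is $1$ on $B_v$ and $0$ elsewhere, for every $v\in A$. Take $B=z$, which lies in $P^{\le}$ by Lemma 1(ii). □

*Proof of Theorem 2.* Lemma 2 gives the first assertion. If the system is simple, then near $w$ the polyhedron $P$ is defined by $n$ linearly independent inequalities. So $P$ is full dimensional and $w$ is simplicial.

**Case 1. The tight rows do not all have the same size.** Call those of maximum size *long* and the others *short*. By Lemma 1(i), a long row and a short row together cover $V$. Let $A$ be long. It is not a packing row, by Lemma 4, so Lemma 3 gives an associate $B$ with $|A\cap B|\ge2$.

Suppose $A'$ is another long row, and let $C$ be short. The set $B$ meets each of $A'$ and $C$ once, and $A'\cup C=V$. So $B=\{u,v\}$ with $u\notin C$ and $v\notin A'$. Then $v$ lies in every short row, and hence $u$ lies in none. Since $|C|\le n-2$, the row $C$ misses some $u'\ne u$. By Lemma 1(i), $u$ lies in a tight row missing $u'$, and that row has size $|C|$. This is a contradiction.

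So $A$ is the only long row. Take $u\notin A$. It lies in every other tight row, so $e_u\in L_A$. On this line $w$ lies between $e_u$ and $B$, and $w>0$ gives $B\supseteq V\setminus\{u\}$. The $n-1$ short rows meet $B$ once and have size at least two, so they are the pairs containing $u$. Also $|A|=d(u)=n-1$. Thus $\mathcal A=\mathcal F_n$, with $n\ge4$.

Suppose a pair $\{u,v\}$ were not a covering row. Its associate from Lemma 3 would avoid $u$ and $v$, and so would contain all the other $n-2\ge2$ elements. But it meets $A$ only once. Hence $\mathcal F_n\subseteq A^{\ge}$. Every subset of $V$ is comparable with a member of $\mathcal F_n$, so $A^{\ge}=\mathcal F_n$, and (b) holds.

**Case 2. All tight rows have size $r$.** Then $r\ge2$, all degrees equal $r$, and $w=\frac1r\mathbf 1$. Choose an associate $B_A$ for each $A\in\mathcal A$, using Lemma 4 for packing rows and Lemma 3 for the others. Put $t_A=|A\cap B_A|-1$. Then $t_A=-1$ for packing rows, and $1\le t_A\le r-1$ for the others. Summing $|C\cap B_A|$ over $C\in\mathcal A$ gives

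$$r|B_A|=n+t_A. \tag{1}$$

So all the $t_A$ are congruent modulo $r$. Let $M$ and $N$ be the matrices with rows $A$ and $B_A$, in corresponding order. Write $I$ for the identity matrix and $J$ for the all-one matrix.

*Case 2.1. Some tight rows are packing rows and some are not.* The columns of $M^{-1}$ are the vectors $(B_A-w)/t_A$, which have no zero entry. So no permutation of rows and columns makes $M$ block diagonal; that is, the hypergraph $\mathcal A$ is connected. In particular, some packing row $A\in\mathcal A$ and some nonpacking row $C\in\mathcal A$ share an element $v$.

The congruence forces $t_C=r-1$. Hence $C\subseteq B_C$, and so $A\cap B_C=\{v\}$. By Lemma 1(iii), $B_C\setminus\{v\}$ is a class of $\Pi_v$. It misses $A$, so by Lemma 4 it equals $B_A$. Therefore

$$1=|C\cap B_A|=|C\setminus\{v\}|=r-1 .$$

Thus $\mathcal A$ is a connected 2-regular graph, that is, a circuit. The circuit is odd because $M$ is nonsingular, and (c) holds.

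*Case 2.2. All tight rows are packing rows, or none is.* Now the $t_A$ have a common value $t$. Put $\mu=t+1$ and $s=(n+t)/r$. By (1), $|B_A|=s$ for all $A$. So $n=rs-\mu+1$ and $\mu=|A\cap B_A|\le\min\{r,s\}$.

From $MN^T=J+tI$ and $MJ=JM=rJ$ we get $N^T=\frac1rJ+tM^{-1}$, and hence

$$N^TM=J+tI. \tag{2}$$

Column $v$ of (2) says that the $r$ sets $B_A$ with $v\in A$ cover $v$ exactly $\mu$ times and every other element once. Row $v$ says the same of the sets $A$ with $v\in B_A$. There are $(n-1+\mu)/r=s$ of the latter.

If $t\ge1$, all tight rows are covering rows and $B_A\in P^{\ge}$. Adding the tight rows shows that every $x\in P^{\ge}$ has $r\,x(V)\ge n>r(s-1)$. So each $B_A$ is a minimum integer point of $P^{\ge}$ and belongs to the blocker. This gives (b).

If $t=-1$, then $B_A\in P^{\le}$, and every $x\in P^{\le}$ has $r\,x(V)\le n<r(s+1)$. So each $B_A$ belongs to the antiblocker, and $A^{\le}$ is partitionable with $\mu=0$.

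It remains to prove the last sentence of (a). If $s=1$, then $\mathcal A=\mathcal H_n^{n-1}$, and the clutter $A^{\le}$ can have no further member. Let $s\ge2$. In $G(A^{\le})$ the tight rows are cliques and their associates are stable sets, so the graph is partitionable. Every clique $K$ satisfies

$$s|K|=\sum_{A\in\mathcal A}|K\cap B_A|\le n=rs+1,$$

so $|K|\le r$. If $|K|=r$, then $K$ misses one $B_A$ and meets all the others once, exactly as $A$ does. Since $N$ is nonsingular by (2), we get $K=A$. This proves (a).

**Uniqueness.** Consider a vertex $\frac1r\mathbf 1$ from Case 2. If a packing row is tight at it, then $r$ is the largest size of a packing row. If a covering row is tight at it, then $r$ is the smallest size of a covering row.

A vertex from Case 1 is determined by $A^{\ge}=\mathcal F_n$, where $n\ge4$. If there is such a vertex, no vertex from Case 2 has a tight covering row: it would have $r=2$ and an element of degree at least $n-1>2$.

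So at most one fractional vertex has a tight covering row. Vertices of packing type come from Case 2, so there is at most one of them. A mixed fractional vertex comes from Case 2 and has tight rows of both kinds, so it coincides with every fractional vertex.

Finally, in a simple system the three types exclude one another, and (c) makes $w$ mixed. This gives the last assertion of the theorem. □

## 5 Comments

### 5.1 When the Packing Rows Form a Clique Matrix

Suppose that every proper minor is integer and that (a) holds with $A^{\le}\ne\mathcal H_n^{n-1}$. Then $A^{\le}$ consists of all the maximal cliques of $G(A^{\le})$. The argument is that of [13, Section 5.2].

It suffices to show that every clique lies in a packing row. Otherwise take a minimal clique $K$ that does not, and put $k=|K|$. Then $3\le k\le r<n$. Contracting $V\setminus K$ turns the packing rows into $\mathcal H_k^{k-1}$. The surviving covering rows have size at least $r$, because $\frac1r\mathbf 1\in P^{\ge}$. Thus $\frac1{k-1}\mathbf 1$ is a fractional vertex of a proper minor, a contradiction.

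### 5.2 A Further Example

The sandwich property alone does not give the conclusion of Section 5.1.

*Example 2.* On $V=\mathbb Z_9$, take the packing rows $A_k=\{k+2,k+4,k+6,k+8\}$ and the covering rows $V\setminus A_k$, for $k\in\mathbb Z_9$. This system is simple.

The pairs $B_j=\{j,j+1\}$ form a basis of $\mathbb R^9$, and $|A_k\cap B_j|$ is $0$ for $j=k$ and $1$ otherwise. Write $x=\sum_j\lambda_jB_j$ and $\Lambda=\sum_j\lambda_j$. The row constraints become

$$\lambda_k\ge|\Lambda-1|\qquad(k\in\mathbb Z_9),$$

and they imply $x\ge0$. The parts of $P$ with $\Lambda\ge1$ and with $\Lambda\le1$ are simplices, and

$$P=\operatorname{conv}\{B_0,\dots,B_8,\ \tfrac14\mathbf 1,\ \tfrac15\mathbf 1\}.$$

So the faces $P\cap\{x_v=0\}$ are integer. After forgetting coordinate $v$, the point $\frac14\mathbf 1$ is the average of four of the $B_j$, namely the perfect matching of $V\setminus\{v\}$. The point $\frac15\mathbf 1$ is the average of the other five. Hence $P^v$ is integer, and the system is minimal noninteger with $Q_v=P^v$.

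The vertex $\frac14\mathbf 1$ is of packing type. Every pair in $\{0,3,6\}$ lies in a packing row, but the triple does not. So $A^{\le}$ is neither a minimal nongraph clutter nor the family of all maximal cliques of a graph. Its rows are the *maximum* cliques of the complement of the 9-circuit, as Theorem 2(a) asserts.
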